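\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{coro}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}[1]{\mathbf{1}\left(#1\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Rawlsian Classification and Fair Adaptation\\ Beyond Linear Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Rawls classifier minimizes the largest error rate among the $2p$ sub-populations formed by two labels and $p$ protected groups. Shah, Gupta, Deshpande and Bhattacharyya described it as a threshold on an ideal score, and sought the best linear threshold when only means and covariances are known. We strengthen both parts of this theory. The threshold description can fail when the score has ties. We replace it with a theorem for all distributions: if randomized classifiers can achieve error $\rho$ and no atom weighs more than $\alpha$, then a deterministic threshold classifier achieves
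$\rho+O\big(\min\{\rho,\ \alpha\sqrt p,\ \sqrt{\alpha\rho\ln(2+p\alpha/\rho)}\}\big)$.
For every $p$, $\alpha$ and $\rho\le 1/4$, this excess is optimal up to a constant, even among arbitrary deterministic classifiers. We then solve fair adaptation from second-order statistics over \emph{all} measurable classifiers. The optimum compares two minima of $p$ convex quadratics, and can have arbitrarily small error where every linear threshold has worst-case error $1$. We approximate it within a factor $1+1/N$ by $N^{p^2}$ semidefinite programs. In particular, one program gives a factor $2$, and we prove that every smaller constant is NP-hard when $p$ is part of the input.
\end{abstract}

\section{Introduction}
A model used for lending, hiring or content moderation can be accurate on average and still fail badly on a small sub-population. Minimax, or Rawlsian, fairness addresses this by judging a classifier by its worst sub-population error rate \cite{Hashimoto,Martinez,Diana,Shah}. Shah et al.\ \cite{Shah} studied this objective with one sub-population for each pair of a true label and a protected group.

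Their main theorem \cite[Theorem 6]{Shah} states that, for every distribution, the optimal deterministic classifier thresholds a signed combination of the sub-population densities. The argument passes through randomized classifiers, and the return to deterministic ones is justified when the score has no ties. With categorical features or quantized scores, however, the optimal threshold often falls exactly on an atom. How much does the worst-off sub-population lose when decisions must be deterministic? Can a classifier that abandons the threshold form lose substantially less?

In applications the distribution is unknown. Shah et al.\ therefore also consider \emph{fair adaptation}, where we only know the mean and covariance of a black-box representation on each sub-population. They search among thresholds and linear thresholds on that representation \cite[Theorems 12 and 13]{Shah}. But one hyperplane need not suit all groups. What is the best guarantee that any classifier can extract from the same statistics, and can it be computed?

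\subsection{Our results}
In Section \ref{sec:rawls}, we show that the threshold characterization can fail under every tie-breaking rule (Proposition \ref{prop:counter}). Theorem \ref{thm:rawls} is a quantitative characterization that needs no assumption on ties or atoms. It bounds the gap between a deterministic threshold classifier and the best randomized classifier, and gives a matching lower bound against all deterministic classifiers. The statement of \cite{Shah} is recovered when there are no ties (Corollary \ref{cor:exact}).

In Section \ref{sec:adapt}, we remove the hypothesis class from fair adaptation. Theorem \ref{thm:faq} characterizes the optimal deterministic classifier among all measurable ones and shows that $p^2$ hyperplanes suffice to represent it. It gives a polynomial-time $2$-approximation for all $p$, and a fully polynomial approximation scheme for every fixed $p$, in any dimension. No Gaussian assumption is made. Theorem \ref{thm:hard} shows that the factor $2$ is best possible unless $\mathrm P=\mathrm{NP}$.

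In Section \ref{sec:examples}, we show that the improvement over linear thresholds is unbounded, already for two groups and a scalar score. The remaining proofs are in the appendices.

\subsection{Related work}
Minimax-fair rules are known to minimize a weighted risk once randomization or convexity is available \cite{Martinez,Diana,Narasimhan}. Without atoms, randomization can be removed at no cost by the classical theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}. With atoms, Cotter et al.\ \cite{Cotter} and Larsen et al.\ \cite{Larsen} remove it by hashing or independent rounding. In our notation, independent rounding and Bernstein's inequality lose $O(\sqrt{\alpha\rho\ln 2p}+\alpha\ln 2p)$. Larsen et al.\ also connect derandomization to discrepancy, and prove hardness for an additive error that vanishes with the instance size.

Of the three terms in our bound, $\rho$ comes from folklore rounding at $1/2$, and $\alpha\sqrt p$ from Spencer's theorem \cite{Spencer,LSV}. The third term needs a separate argument, and is asymptotically below all these bounds when, for instance, $\rho/\alpha=p/\ln p$. That argument borrows a variance-corrected potential from Bansal \cite{Bansal} and the idea of sub-isotropic directions from Bansal and Garg \cite{BG}. Related rounding bounds with additional logarithms appear in \cite{BN}. The recent solution of the Koml\'os problem by Guo, Fang and Lu (see \cite{GFL,KL}) helps when each atom is shared by few sub-populations. We do not use it, and by our lower bound it cannot improve the dependence on $p,\alpha,\rho$.

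Linear classification from two moments goes back to the minimax probability machine \cite{Lanckriet}. Bounding probabilities by quadratic majorants is classical \cite{Isii,BP}. Vandenberghe, Boyd and Comanor \cite{VBC,CVB} use semidefinite programming to bound the probability of a \emph{given} region, and to design a randomized test between two moment hypotheses. Part (c) of Theorem \ref{thm:faq} is a direct extension of the latter idea to many groups. Minimax risk classifiers \cite{FT,Mazuelas} optimize the average error of randomized rules under moment constraints, and factor-two rounding is familiar there. Magesh et al.\ \cite{Magesh} treat randomized tests among several moment hypotheses using a grid exponential in the dimension. To our knowledge, the characterization of the deterministic multi-group optimum, its approximation scheme, and its tight hardness are new. Our hardness results start from the theorem of Austrin, Guruswami and H\aa stad \cite{AGH}.

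\section{Notation}
Let $(X,Y,Z)\sim\D$ take values in $\X\times\{0,1\}\times[p]$, where $\X$ is a standard Borel space. All functions are Borel measurable. The sub-population $S_{ij}$ is the event $\{Y=i,Z=j\}$, which is assumed to have positive probability $p_{ij}$. The law of $X$ given $S_{ij}$ is $\D_{ij}$. Its density with respect to the law of $X$ is the \emph{normalized unveil function} of \cite{Shah},
\[
u_{ij}(x)=\Pr(Y=i,Z=j\mid X=x)/p_{ij}.
\]
We write $\alpha=\max_{i,j}\sup_x\D_{ij}(\{x\})$ for the largest atom.

A randomized classifier $h:\X\to[0,1]$ predicts $1$ with probability $h(x)$. It is deterministic if its values lie in $\{0,1\}$. Its error rates are
\[
r_{0j}(h)=\E[h(X)u_{0j}(X)],\qquad r_{1j}(h)=1-\E[h(X)u_{1j}(X)],\qquad r(h)=\max_{i,j}r_{ij}(h).
\]
For symmetric matrices, $\ip AB=\tr(AB)$, and $A\succeq B$ means that $A-B$ is positive semidefinite.

\section{The Rawls classifier for arbitrary distributions}\label{sec:rawls}
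We need to keep the deterministic and randomized optima apart.

\begin{definition}
The Rawls error rate $r^*$ is the infimum of $r(f)$ over deterministic $f$, and a Rawls classifier is a deterministic classifier attaining it. The randomized Rawls error rate $\rho$ is the infimum of $r(h)$ over randomized $h$.
\end{definition}

Clearly $\rho\le r^*$, and the classifier $h\equiv 1/2$ shows that $\rho\le1/2$.

\begin{definition}
For weights $c_{ij}\ge0$ with $\sum_{ij}c_{ij}=1$, the ideal score is
$\psi_c=\sum_j c_{1j}u_{1j}-\sum_j c_{0j}u_{0j}$.
A $c$-threshold classifier equals $1$ where $\psi_c>0$ and $0$ where $\psi_c<0$. It is unconstrained where $\psi_c=0$.
\end{definition}

Theorem 6 of \cite{Shah} asserts that $\ind{\psi_c\ge0}$ is a Rawls classifier for some $c$. This needs an extra hypothesis, even if ties may be broken freely.

\begin{prop}\label{prop:counter}
There is a distribution with $p=1$ and $|\X|=4$ whose unique Rawls classifier is not a $c$-threshold classifier for any $c$.
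\end{prop}

\subsection{A sharp characterization}
Define
\[
\Delta(p,\alpha,\rho)=\min\left\{\rho,\ \ \alpha\sqrt p,\ \ \sqrt{\alpha\rho\,\ln\Big(2+\frac{p\alpha}{\rho}\Big)}\right\},
\]
with $\Delta=0$ if $\alpha\rho=0$. Our first theorem says that determinism costs order $\Delta$ in the worst case, and that threshold classifiers achieve this cost.

\begin{theorem}\label{thm:rawls}
There are absolute constants $C_1,C_2>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For every distribution $\D$ there are weights $c^*$ with
$\rho=\sum_jc^*_{1j}-\E\max\{\psi_{c^*}(X),0\}$,
and a deterministic $c^*$-threshold classifier $f$ with
\[
\rho\ \le\ r^*\ \le\ r(f)\ \le\ \rho+\min\{\rho,\ C_1\Delta(p,\alpha,\rho)\}.
\]
\item[(b)] For every $p\ge1$, $\alpha\in(0,1]$ and $\rho\in(0,1/2)$, there is a distribution with $p$ groups, largest atom at most $\alpha$, and randomized Rawls error rate exactly $\rho$, for which
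\[
r^*\ \ge\ \rho+C_2(1-2\rho)\,\Delta(p,\alpha,\rho).
\]
\end{enumerate}
\end{theorem}

For (a), we find an optimal classifier that randomizes on at most $2p$ points, all of score zero. We then move to a classifier that randomizes on only $O(\rho/\alpha)$ of them, at a small cost to every sub-population, and round these last points by Spencer's theorem.

\subsection{Exactness and complexity of the Rawls classifier}
The proof of Theorem \ref{thm:rawls} also gives conditions under which nothing is lost. They include the classical atomless case.

\begin{coro}\label{cor:exact}
If no atom of $X$ lies in $\{\psi_{c^*}=0\}$, then $r^*=\rho$ and some $c^*$-threshold classifier is a Rawls classifier. If $\Pr(\psi_{c^*}(X)=0)=0$, then $\ind{\psi_{c^*}\ge0}$ is the unique Rawls classifier up to null sets.
\end{coro}

On a finite domain, $\rho$ is the value of a linear program, and $\rho\le r^*\le2\rho$. A short reduction from \cite{AGH} shows that this factor cannot be improved efficiently. We arrange an extra condition on the supports, which will let us pass to moment constraints.

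\begin{prop}\label{prop:finitehard}
Fix $\varepsilon\in(0,1/2)$ and a rational $\theta\in(0,1]$. Given rational distributions $\D_{ij}$ on a finite set, it is NP-hard to distinguish $r^*\le(1/2+\varepsilon)\theta$ from $r^*\ge\theta$. This holds even if the supports of $\D_{0j}$ and $\D_{1k}$ share at most one point for all $j,k$.
\end{prop}

\section{The restricted Rawls classifier and optimal fair adaptation}\label{sec:adapt}
Now a black-box model computes $s:\X\to\R^d$, and we only know the mean $\mu_{ij}$ and covariance $\Sigma_{ij}$ of $s(X)$ on each $S_{ij}$. We assume throughout that each $\Sigma_{ij}$ is positive definite. The following is the restricted Rawls setting of \cite{Shah}, with the largest possible hypothesis class.

\begin{definition}
Let $\mathcal P_{ij}$ be the set of laws on $\R^d$ with mean $\mu_{ij}$ and covariance $\Sigma_{ij}$. For $h:\R^d\to[0,1]$, let
\[
R_{ij}(h)=\sup_{P\in\mathcal P_{ij}}\E_{y\sim P}|h(y)-i|,\qquad R(h)=\max_{i,j}R_{ij}(h).
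\]
The restricted Rawls error rate $R^*$ is the infimum of $R(f)$ over all deterministic $f$. The infimum over all randomized classifiers is denoted by $\bar R$.
\end{definition}

Put $z(y)=(1,y)\in\R^{d+1}$. We identify a symmetric matrix $Q$ with the quadratic $q(y)=z(y)^TQz(y)$. The constant $1$ corresponds to $E=\diag(1,0,\dots,0)$. A quadratic is nonnegative if and only if $Q\succeq0$, and it is then convex. Every $P\in\mathcal P_{ij}$ satisfies $\E_Pq=\ip{M_{ij}}Q$, where
\[
M_{ij}=\begin{pmatrix}1&\mu_{ij}^T\\ \mu_{ij}&\Sigma_{ij}+\mu_{ij}\mu_{ij}^T\end{pmatrix}\succ0.
\]
We use the following standard duality \cite{Isii,BP}, whose short proof is included in Appendix \ref{app:adapt}.

\begin{prop}\label{prop:dual}
For every $h:\R^d\to[0,1]$ and every $i,j$, there is a quadratic $q_{ij}$ with $q_{ij}\ge|h-i|$ on $\R^d$ and $\ip{M_{ij}}{Q_{ij}}=R_{ij}(h)$.
\end{prop}

\subsection{Fair Adaptation by Quadratics (FAQ) in the restricted Rawls setting}
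At every point, a deterministic classifier is wrong for one of the two labels. Its majorants therefore satisfy $\max\{q_{0j},q_{1k}\}\ge1$ for every pair $j,k$. Convexity turns this condition into a matrix inequality with one scalar parameter. For $t\in[0,1]^{p\times p}$, consider the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{aligned}
V(t)=\min_Q\ \max_{i,j}\ \ip{M_{ij}}{Q_{ij}}\quad\text{subject to}\quad
&Q_{ij}\succeq0&&\forall i,j,\\
&t_{jk}Q_{0j}+(1-t_{jk})Q_{1k}\succeq E&&\forall j,k.
\end{aligned}
\end{equation}
Given a feasible $Q$, put $m_i(y)=\min_jq_{ij}(y)$ and define
\[
f_Q(y)=\ind{m_0(y)\ge m_1(y)},\qquad h_Q(y)=\frac{m_0(y)}{m_0(y)+m_1(y)}.
\]
We call $f_Q$ the \emph{FAQ classifier}. Like the classifier of Theorem \ref{thm:rawls}, it applies a common threshold to a score, here $m_0-m_1$.

\begin{theorem}\label{thm:faq}
For any means and any positive definite covariances, the following hold.
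\begin{enumerate}
\item[(a)] Every feasible pair $(t,Q)$ satisfies $R_{ij}(f_Q)\le\ip{M_{ij}}{Q_{ij}}$ for all $i,j$, and
\[
R^*=\min_{t\in[0,1]^{p\times p}}V(t).
\]
Thus $f_Q$ attains $R^*$ for an optimal pair. Moreover, for every deterministic $f$ there are $p^2$ affine functions $\ell_{jk}$ such that
$g=\ind{\max_k\min_j\ell_{jk}\ge0}$
satisfies $R_{ij}(g)\le R_{ij}(f)$ for all $i,j$.
\item[(b)] For every integer $N\ge1$, with $T_N=\{\frac1{N+1},\dots,\frac N{N+1}\}$,
\[
R^*\ \le\ \min_{t\in T_N^{p\times p}}V(t)\ \le\ \Big(1+\frac1N\Big)R^*.
\]
\item[(c)] If all $t_{jk}=1/2$ and $Q$ is optimal in \eqref{eq:sdp}, then $R(h_Q)=\bar R=V(t)/2$ and $R(f_Q)\le2\bar R$.
\end{enumerate}
\end{theorem}

Program \eqref{eq:sdp} has $2p$ matrix variables of order $d+1$. The point $Q_{ij}=2I$ is strictly feasible, and the inequality $\tr Q_{ij}\le\ip{M_{ij}}{Q_{ij}}/\lambda_{\min}(M_{ij})$ bounds its sublevel sets. For rational input, the ellipsoid method \cite{GLS} therefore finds a feasible solution within an additive $\varepsilon$ of $V(t)$, in time polynomial in the input length and $\log(1/\varepsilon)$. The next corollary bounds $R^*$ below by a positive rational of polynomial length, so this error can be made relative. Hence (b) is a fully polynomial approximation scheme for each fixed $p$. For all $p$, the case $N=1$ gives the factor $2$ in polynomial time, up to an exponentially small numerical error.

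\begin{coro}\label{cor:fisher}
Let $F_{jk}=(\mu_{1k}-\mu_{0j})^T(\Sigma_{0j}+\Sigma_{1k})^{-1}(\mu_{1k}-\mu_{0j})$ be the Fisher ratio of $S_{0j}$ and $S_{1k}$, and let $B=\max_{j,k}1/(2+F_{jk})$. Then
\[
B\le\bar R\le\min\{p,d+1\}\,B\qquad\text{and}\qquad \bar R\le R^*\le2\bar R.
\]
\end{coro}

\noindent{\bf Remark:} The constraints in \eqref{eq:sdp} do not involve the data. Suppose we use estimates with $(1+\gamma)^{-1}M_{ij}\preceq\widehat M_{ij}\preceq(1+\gamma)M_{ij}$. Since $Q_{ij}\succeq0$, every objective value changes by a factor of at most $1+\gamma$. The resulting classifiers thus keep their approximation guarantees for the true moments, up to a factor $(1+\gamma)^2$.

\subsection{Limits of fair adaptation in the restricted Rawls setting}
When the number of groups grows, the single program with $N=1$ is already the best that can be done efficiently.

\begin{theorem}\label{thm:hard}
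Fix $\varepsilon\in(0,1/4)$ and a rational $\theta\in(0,1]$. Given rational means and positive definite covariances, with $p$ and $d$ part of the input, it is NP-hard to distinguish
\[
R^*\le(1/2+\varepsilon)\theta\qquad\text{from}\qquad R^*\ge(1-\varepsilon)\theta.
\]
In particular, approximating $R^*$ within any constant factor smaller than $2$ is NP-hard.
\end{theorem}

Since $\theta$ is arbitrary, the hardness persists for representations that allow small error rates.

\section{Examples}\label{sec:examples}
We compare the guarantees analytically on two synthetic scalar scores. In both, every sub-population has variance $\sigma^2$.

\subsection{One group}
For $p=1$, Theorem \ref{thm:faq}(a) shows that a single hyperplane is optimal among all deterministic classifiers. Let $\mu_{01}=-1$ and $\mu_{11}=1$. Either sub-population can put mass $\sigma^2/(1+\sigma^2)$ at $0$, with the rest at $-(1+\sigma^2)$ or $1+\sigma^2$, respectively. A deterministic classifier is wrong at $0$ for one of them, so $R^*\ge\sigma^2/(1+\sigma^2)$. Corollary \ref{cor:fisher} gives $\bar R=\sigma^2/(2+2\sigma^2)$. Hence $R^*=2\bar R$, and randomization halves the error.

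\subsection{Two groups with shifted scores}
Suppose the score separates the labels within each group but is shifted between groups:
\[
\mu_{01}=0,\qquad\mu_{11}=2,\qquad\mu_{02}=4,\qquad\mu_{12}=6.
\]
Every linear threshold misclassifies one of these means. A law with the prescribed moments can put almost all its mass at its mean, so every linear threshold has $R=1$. Even for Gaussian sub-populations, its largest error rate is at least $1/2$.

In contrast, $q_{ij}(y)=(y-\mu_{ij})^2$ is feasible in \eqref{eq:sdp} for $t\equiv1/2$. So FAQ with $N=1$ has $R(f_Q)\le\sigma^2$, which can be arbitrarily small.

The formulas in \cite[Theorems 12 and 13]{Shah} compare $S_{0j}$ only with $S_{1j}$, and do not detect this failure of linear thresholds. A common threshold must also separate $S_{0j}$ from $S_{1k}$ for $k\ne j$, which is why \eqref{eq:sdp} involves all $p^2$ pairs.

\section{Conclusion}
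Threshold classifiers need not be exactly optimal for the Rawlsian objective, but they achieve the optimal worst-case cost of determinism up to a constant. When only second-order statistics are known, a threshold on a piecewise quadratic score is optimal among all deterministic classifiers, and $2$ is the best approximation factor in polynomial time unless $\mathrm P=\mathrm{NP}$. We have not evaluated FAQ on real data, and we leave open whether the exponent $p^2$ in the approximation scheme can be reduced.

\begin{thebibliography}{99}
\small
\bibitem{AGH} P.~Austrin, V.~Guruswami, J.~H\aa stad. $(2+\varepsilon)$-Sat is NP-hard. \emph{SIAM J. Comput.}, 2017.
\bibitem{Bansal} N.~Bansal. On a generalization of iterated and randomized rounding. \emph{STOC}, 2019. arXiv:1811.01597.
\bibitem{BG} N.~Bansal, S.~Garg. Algorithmic discrepancy beyond partial coloring. \emph{STOC}, 2017.
\bibitem{BN} N.~Bansal, V.~Nagarajan. Approximation-friendly discrepancy rounding. arXiv:1512.02254.
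\bibitem{BP} D.~Bertsimas, I.~Popescu. Optimal inequalities in probability theory: a convex optimization approach. \emph{SIAM J. Optim.}, 2005.
\bibitem{CVB} K.~Comanor, L.~Vandenberghe, S.~Boyd. Semidefinite programming and multivariate Chebyshev bounds. \emph{IFAC ROCOND}, 2006.
\bibitem{Cotter} A.~Cotter, M.~Gupta, H.~Narasimhan. On making stochastic classifiers deterministic. \emph{NeurIPS}, 2019.
\bibitem{Diana} E.~Diana, W.~Gill, M.~Kearns, K.~Kenthapadi, A.~Roth. Minimax group fairness: algorithms and experiments. \emph{AIES}, 2021.
\bibitem{DWW} A.~Dvoretzky, A.~Wald, J.~Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Ann. Math. Statist.}, 1951.
\bibitem{FT} F.~Farnia, D.~Tse. A minimax approach to supervised learning. \emph{NeurIPS}, 2016.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
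\bibitem{GFL} S.~Guo, E.~X.~Fang, J.~Lu. Vector balancing in polynomial time. arXiv:2609.23540.
\bibitem{Hashimoto} T.~Hashimoto, M.~Srivastava, H.~Namkoong, P.~Liang. Fairness without demographics in repeated loss minimization. \emph{ICML}, 2018.
\bibitem{Isii} K.~Isii. On sharpness of Tchebycheff-type inequalities. \emph{Ann. Inst. Statist. Math.}, 1962.
\bibitem{KL} S.~R.~Karingula, S.~Lovett. An elementary proof of the Koml\'os conjecture. arXiv:2609.20979.
\bibitem{Lanckriet} G.~Lanckriet, L.~El Ghaoui, C.~Bhattacharyya, M.~Jordan. A robust minimax approach to classification. \emph{JMLR}, 2002.
\bibitem{Larsen} K.~G.~Larsen, O.~Montasser, N.~Zhivotovskiy. Derandomizing multi-distribution learning. arXiv:2409.17567.
\bibitem{LSV} L.~Lov\'asz, J.~Spencer, K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 1986.
\bibitem{Magesh} A.~Magesh, Z.~Sun, V.~V.~Veeravalli, S.~Zou. Robust multi-hypothesis testing with moment-constrained uncertainty sets. arXiv:2210.12869.
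\bibitem{Martinez} N.~Martinez, M.~Bertran, G.~Sapiro. Minimax Pareto fairness: a multi objective perspective. \emph{ICML}, 2020.
\bibitem{Mazuelas} S.~Mazuelas, A.~Zanoni, A.~P\'erez. Minimax classification with 0-1 loss and performance guarantees. \emph{NeurIPS}, 2020.
\bibitem{Narasimhan} H.~Narasimhan, H.~G.~Ramaswamy, S.~K.~Tavker, D.~Khurana, P.~Netrapalli, S.~Agarwal. Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695.
\bibitem{Shah} K.~Shah, P.~Gupta, A.~Deshpande, C.~Bhattacharyya. Rawlsian fair adaptation of deep learning classifiers. arXiv:2105.14890.
\bibitem{Spencer} J.~Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 1985.
\bibitem{VBC} L.~Vandenberghe, S.~Boyd, K.~Comanor. Generalized Chebyshev bounds via semidefinite programming. \emph{SIAM Review}, 2007.
\end{thebibliography}

\appendix

\section{Proof details for Section \ref{sec:rawls}}

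\subsection{Proof for Proposition \ref{prop:counter}}
\begin{proof}
On $\X=\{1,2,3,4\}$, take $\D_{01}=(0.6,0.3,0.1,0)$ and $\D_{11}=(0,0.4,0.2,0.4)$. A deterministic $f$ with $r(f)<0.4$ must have $f(1)=0$ and $f(2)=f(4)=1$, and then $f(3)=0$. This classifier has error rates $0.3$ and $0.2$, so it is the unique Rawls classifier.

If it were a $c$-threshold classifier, $f(2)=1$ would give $4c_{11}\ge3c_{01}$, and $f(3)=0$ would give $2c_{11}\le c_{01}$. Together these force $c=0$, a contradiction.
\end{proof}

\subsection{Proof for Theorem \ref{thm:rawls}(a)}
We quote one result. It is Spencer's discrepancy bound \cite{Spencer}, combined with the bound of Lov\'asz, Spencer and Vesztergombi \cite{LSV} on linear discrepancy by hereditary discrepancy. Note that $n\mapsto n\ln(2+m/n)$ is increasing on $(0,\infty)$.

\begin{prop}[\cite{Spencer,LSV}]\label{prop:spencer}
There is an absolute constant $K$ such that, for all $A\in[-1,1]^{m\times n}$ and $w\in[0,1]^n$, some $\xi\in\{0,1\}^n$ satisfies $\|A(\xi-w)\|_\infty\le K\sqrt{n\ln(2+m/n)}$.
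\end{prop}

We first show that the number of columns can be replaced by a bound on the variance of each row.

\begin{prop}\label{prop:round}
Let $a_1,\dots,a_m\in[-1,1]^n$ and put $v_e(w)=\sum_la_{el}^2w_l(1-w_l)$. Let $w^0\in[0,1]^n$ and $\nu>0$ satisfy $v_e(w^0)\le\nu$ for all $e$. If $L=\ln(2+m/\nu)$ is at most $\nu/4$, then some $\xi\in\{0,1\}^n$ satisfies
\[
\ip{a_e}{\xi-w^0}\le(4+2K)\sqrt{\nu L}\qquad\text{for all }e.
\]
\end{prop}

\begin{proof}
Set $\lambda=\frac12\sqrt{L/\nu}\le\frac14$ and $T=4\sqrt{\nu L}$, so that $4\lambda^2\nu=L$ and $\lambda T=2L$. Define
\[
\Phi_e(w)=\exp\big(\lambda\ip{a_e}{w-w^0}+4\lambda^2v_e(w)\big),\qquad
\Phi(w)=\sum_e\Phi_e(w)+\frac1n\sum_lw_l(1-w_l).
\]
Let $w$ minimize $\Phi$ over the polytope $\{w\in[0,1]^n:\ip{a_e}{w-w^0}\le T\ \forall e\}$, which contains $w^0$. Call a row $e$ tight if $\ip{a_e}{w-w^0}=T$, and let $k$ be the number of tight rows. Each tight row has $\Phi_e(w)\ge\exp(2L)$. Therefore
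\[
k\exp(2L)\le\Phi(w)\le\Phi(w^0)\le m\exp(L)+\tfrac14\le2m\exp(L),
\]
which gives $k\le2m/(2+m/\nu)\le2\nu$.

Let $J=\{l:0<w_l<1\}$. If $J$ is empty, take $\xi=w$. Otherwise we claim that $|J|<2k$. For $l\in J$, put
\[
g_{el}=\lambda a_{el}+4\lambda^2a_{el}^2(1-2w_l),\qquad\text{so that}\qquad|g_{el}|\le2\lambda|a_{el}|.
\]
Let $G=\sum_e\Phi_e(w)g_eg_e^T$, and let $\Lambda$ be the diagonal part of $G$ plus $I/n$. The Hessian of $\Phi$ at $w$ in the coordinates $J$ is
\[
H=G-8\lambda^2\sum_e\Phi_e(w)\diag(a_{el}^2)_{l\in J}-\frac2nI\ \preceq\ G-2\Lambda.
\]
The matrix $\Lambda^{-1/2}G\Lambda^{-1/2}$ is positive semidefinite with trace less than $|J|$. Fewer than $|J|/2$ of its eigenvalues are thus at least $2$. It follows that any subspace on which $H$ is positive semidefinite has dimension less than $|J|/2$.

Now consider the vectors supported on $J$ and orthogonal to all tight rows. They form a subspace of dimension at least $|J|-k$. A small step from $w$ in either direction along such a vector stays in the polytope. By minimality of $w$, $H$ is positive semidefinite on this subspace. Hence $|J|-k<|J|/2$, which proves the claim.

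So $|J|\le4\nu$. Round the coordinates in $J$ by Proposition \ref{prop:spencer}. Each row changes by at most $K\sqrt{4\nu\ln(2+m/(4\nu))}\le2K\sqrt{\nu L}$. Adding $T$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rawls}(a)]
\emph{The score.} Randomized classifiers form a convex, weakly compact subset of $L^2$ of the law of $X$. Each $r_{ij}$ is affine and weakly continuous, since $u_{ij}$ is bounded. The achievable error vectors therefore form a compact convex subset of $\R^{2p}$. In particular, $\rho$ is attained. The minimax theorem gives weights $c^*$ with $\rho=\min_h\sum_{ij}c^*_{ij}r_{ij}(h)$. Also,
\[
\sum_{ij}c^*_{ij}r_{ij}(h)=\sum_jc^*_{1j}-\E[h(X)\psi_{c^*}(X)].
\]
This proves the formula for $\rho$, and shows that the minimizers of the weighted error are exactly the $c^*$-threshold classifiers, up to null sets. If $r(h)=\rho$, then the weighted error of $h$ is at most $\rho$, so $h$ is such a minimizer.

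\emph{Reduction to $2p$ points.} Fix an optimal error vector. By the Krein--Milman theorem, the set of classifiers with this error vector has an extreme point $h$. Suppose $\{0<h<1\}$ contains $2p+1$ disjoint sets of positive probability. After shrinking them, we may assume that $h$ is bounded away from $0$ and $1$ on them. Some nonzero linear combination $g$ of their indicators satisfies the $2p$ equations $\E[g\,u_{ij}]=0$. For small $\varepsilon>0$, both $h+\varepsilon g$ and $h-\varepsilon g$ are then classifiers with the same error vector, contradicting extremality.

Since $\X$ is standard Borel, the law of $X$ restricted to $\{0<h<1\}$ is thus carried by $n\le2p$ atoms $x_1,\dots,x_n$. After a change on a null set, $h$ is a $c^*$-threshold classifier that is $\{0,1\}$-valued outside these atoms, and $\psi_{c^*}(x_l)=0$ for all $l$. Any assignment $f(x_l)=\xi_l\in\{0,1\}$, with $f=h$ elsewhere, gives a deterministic $c^*$-threshold classifier.

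\emph{Rounding.} If $n=0$, take $f=h$. Otherwise $\alpha,\rho>0$. Put $w^0_l=h(x_l)$, and let $A$ be the $2p\times n$ matrix with entries $A_{ij,l}=(-1)^i\D_{ij}(\{x_l\})/\alpha\in[-1,1]$. Then
\[
r_{ij}(f)-r_{ij}(h)=\alpha\,\big(A(\xi-w^0)\big)_{ij}.
\]
We have three ways to choose $\xi$.
\begin{enumerate}
\item Rounding to the nearest integer gives $|f-i|\le2|h-i|$ pointwise for $i=0,1$. Hence $r(f)-\rho\le\rho$.
\item Proposition \ref{prop:spencer} gives $r(f)-\rho\le K\alpha\sqrt{2p\ln3}$.
\item Put $\nu=\rho/\alpha$ and $L=\ln(2+2p/\nu)\le2\ln(2+p\alpha/\rho)$. For every row,
\[
\sum_lA_{ij,l}^2w^0_l(1-w^0_l)\le\sum_l|A_{ij,l}|\,|w^0_l-i|\le r_{ij}(h)/\alpha\le\nu.
\]
If $L\le\nu/4$, Proposition \ref{prop:round} gives $r(f)-\rho\le(4+2K)\sqrt{\alpha\rho L}$. If $L>\nu/4$, the first choice gives $r(f)-\rho\le\rho\le2\sqrt{\alpha\rho L}$.
\end{enumerate}
The best of these choices satisfies the stated bound.
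\end{proof}

\subsection{Proof for Theorem \ref{thm:rawls}(b)}
\begin{proof}
\emph{From set systems to distributions.} Let $A_1,\dots,A_p\subseteq[n]$ and $0<\beta\le\alpha$, with $\beta n\le\rho$. Let $\X$ be the disjoint union of $[n]$ and two intervals, and let $U_0,U_1$ be the uniform laws on those intervals. Put
\[
a_j=1-\rho-\frac{\beta|A_j|}2,\qquad b_j=\rho-\frac{\beta|A_j|}2,\qquad
\D_{ij}=\beta\sum_{l\in A_j}\delta_l+a_jU_i+b_jU_{1-i},
\]
where $\delta_l$ is the point mass at $l$. These are probability distributions with atoms at most $\alpha$. We have $b_j>0$, $a_j-b_j=1-2\rho>0$ and $a_j+b_j\le1$.

For a classifier $h$, write $e_i=\int|h-i|\,dU_i$ and $\gamma_j=\beta\sum_{l\in A_j}(h(l)-\frac12)$. Then
\[
r_{0j}(h)=\rho+\gamma_j+a_je_0-b_je_1,\qquad r_{1j}(h)=\rho-\gamma_j+a_je_1-b_je_0.
\]
These two rates sum to at least $2\rho$. All rates equal $\rho$ when $h=1/2$ on $[n]$ and $e_0=e_1=0$. So the randomized Rawls error rate is exactly $\rho$. Furthermore,
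\[
a_j(r_{0j}(h)-\rho)+b_j(r_{1j}(h)-\rho)=(a_j-b_j)\gamma_j+(a_j^2-b_j^2)e_0\ge(1-2\rho)\gamma_j.
\]
Exchanging the weights $a_j$ and $b_j$ on the left gives the same lower bound with $-\gamma_j$. For a deterministic $f$, put $\chi=2f-1$ on $[n]$ and $\chi(A)=\sum_{l\in A}\chi_l$. We obtain
\begin{equation}\label{eq:disc}
r(f)-\rho\ \ge\ (1-2\rho)\,\frac\beta2\,\max_j|\chi(A_j)|.
\end{equation}

\emph{Set systems of large discrepancy.} We use the standard random construction. Let $n=uv$ for positive integers $u,v$, and split $[n]$ into $v$ blocks of size $u$. Fix $\chi\in\{\pm1\}^n$ and draw $\omega\in\{\pm1\}^n$ uniformly. The sum $S$ of $\omega_l\chi_l$ over a block has $\E S^2=u$ and $\E S^4\le3u^2$. By the Paley--Zygmund inequality and symmetry, $\Pr(S\ge\sqrt u/2)\ge3/32\ge1/16$. Thus $\ip\omega\chi\ge\sqrt{nv}/2$ with probability at least $16^{-v}$.

Draw $n16^v$ independent vectors $\omega$. The probability that some $\chi$ has inner product below $\sqrt{nv}/2$ with all of them is at most $2^n\exp(-n)<1$. Take the positive set and the negative set of each vector in a successful draw. This gives $2n16^v$ sets such that every $\chi$ has $|\chi(A)|\ge\sqrt{nv}/4$ on one of them.

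\emph{Choice of parameters.} Put $\nu=\rho/\alpha$ and $\tau=\min\{\nu,p\}$.

If $\tau<32$, take $n=1$, all $A_j=\{1\}$, and $\beta=\min\{\alpha,\rho\}$. Here $\Delta\le\min\{\rho,\alpha\tau\}\le32\beta$, so \eqref{eq:disc} suffices.

If $\tau\ge32$, take $\beta=\alpha$ and
\[
v=\left\lfloor\min\Big\{\frac\tau{32},\ \log_{16}\frac{16p}\tau\Big\}\right\rfloor\ge1,\qquad u=\Big\lfloor\frac\tau{32v}\Big\rfloor\ge1.
\]
Then $\tau/64\le n\le\tau/32$, so $\beta n\le\rho$ and $2n16^v\le p$. Repeat sets to obtain exactly $p$ of them. We have
\[
nv\ge\frac\tau{128}\min\Big\{\frac\tau{32},\ \log_{16}\frac{16p}\tau\Big\}.
\]
For $\tau=p$, the right side is $p/128$. For $\tau=\nu\le p$, it is at least an absolute constant times $\min\{\nu^2,\nu\ln(2+p/\nu)\}$. In both cases $\alpha\sqrt{nv}$ is at least an absolute constant times $\Delta$, and \eqref{eq:disc} completes the proof.
\end{proof}

\subsection{Proof for Corollary \ref{cor:exact}}
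\begin{proof}
If no atom has score zero, then $n=0$ in the proof of Theorem \ref{thm:rawls}(a), so the optimal classifier $h$ is deterministic. That proof also shows that every classifier with error $\rho$ agrees almost everywhere with $\ind{\psi_{c^*}\ge0}$ outside $\{\psi_{c^*}=0\}$. This gives the second statement.
\end{proof}

\subsection{Proof for Proposition \ref{prop:finitehard}}
\begin{proof}
Austrin, Guruswami and H\aa stad \cite{AGH} prove the following for every fixed $g\ge1$. Given a CNF formula with $2g+1$ literals per clause, it is NP-hard to distinguish the case that some assignment makes at least $g$ literals true in every clause from the case that the formula is unsatisfiable. Choose $g$ with $(g+1)/(2g+1)\le1/2+\varepsilon$. Delete any clause that contains a variable and its negation, which preserves both cases. We may assume that some clause remains.

Let $\X$ consist of all literals and two extra points $o_0,o_1$. Each clause gives a distribution with label $1$, which puts mass $\theta/(2g+1)$ on each of its literal occurrences and mass $1-\theta$ on $o_1$. Each variable gives a distribution with label $0$, which puts mass $\theta/2$ on each of its two literals and mass $1-\theta$ on $o_0$. Repeat distributions until both labels have the same number $p$. Supports with opposite labels share at most one point.

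In the first case, label the literals by their truth values and set $f(o_i)=i$. Then $r(f)\le\theta(g+1)/(2g+1)$.

Conversely, suppose a deterministic $f$ has $r(f)<\theta$. Every clause then contains a literal labeled $1$, and no variable has both literals labeled $1$. Making the literals labeled $1$ true satisfies the formula. So $r^*\ge\theta$ in the second case.
\end{proof}

\section{Proof details for Section \ref{sec:adapt}}\label{app:adapt}

\subsection{Proof for Proposition \ref{prop:dual}}
\begin{proof}
Let $\mathcal M$ be the convex set of positive semidefinite matrices of order $d+1$ with top-left entry $1$. Each $M\in\mathcal M$ equals $\E_P[zz^T]$ for some law $P$, for example a possibly degenerate Gaussian. Define
\[
\varphi(M)=\sup\{\E_P|h-i| : \E_P[zz^T]=M\}\in[0,1].
\]
Mixing laws shows that $\varphi$ is concave. As $M_{ij}\succ0$ lies in the relative interior of $\mathcal M$, some affine function dominates $\varphi$ on $\mathcal M$ and equals it at $M_{ij}$. Absorbing its constant term into the top-left entry, write this function as $M\mapsto\ip M{Q_{ij}}$. Then $\ip{M_{ij}}{Q_{ij}}=R_{ij}(h)$. The point mass at $y$ gives
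\[
q_{ij}(y)=\ip{z(y)z(y)^T}{Q_{ij}}\ge\varphi\big(z(y)z(y)^T\big)\ge|h(y)-i|.\qedhere
\]
\end{proof}

\subsection{Proof for Theorem \ref{thm:faq}}
\begin{proof}
\emph{Part (a).} We first show that nonnegative quadratics $q_{ij}$ are feasible in \eqref{eq:sdp} for some $t$ if and only if
\begin{equation}\label{eq:cover}
\max\{q_{0j}(y),q_{1k}(y)\}\ge1\qquad\text{for all }y,j,k.
\end{equation}
Feasibility clearly implies \eqref{eq:cover}. Conversely, assume \eqref{eq:cover} and fix $j,k$. Since the quadratics are convex, the set
\[
\{(a,b)\in\R^2: a\ge q_{0j}(y)\text{ and }b\ge q_{1k}(y)\text{ for some }y\}
\]
is convex. It is disjoint from the quadrant $\{a<1,\ b<1\}$, so a line separates the two. The normal pointing away from the quadrant has nonnegative coordinates, and we scale it to $(t_{jk},1-t_{jk})$. The supremum of the corresponding linear function on the quadrant is $1$. Hence $t_{jk}q_{0j}+(1-t_{jk})q_{1k}\ge1$ everywhere, which is the constraint in \eqref{eq:sdp}.

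Condition \eqref{eq:cover} says that $\max\{m_0,m_1\}\ge1$. So $f_Q(y)=1$ implies $m_0(y)\ge1$, and $f_Q(y)=0$ implies $m_1(y)\ge1$. Thus $|f_Q-i|\le q_{ij}$, and taking expectations gives $R_{ij}(f_Q)\le\ip{M_{ij}}{Q_{ij}}$. In particular, $R^*\le V(t)$ for every $t$.

Now let $f$ be any deterministic classifier, with quadratics $q_{ij}$ from Proposition \ref{prop:dual}. They are nonnegative, and they satisfy \eqref{eq:cover} because $q_{0j}\ge f$ and $q_{1k}\ge1-f$. Hence $V(t)\le R(f)$ for some $t$, and so $R^*=\inf_tV(t)$. The feasible pairs $(t,Q)$ with objective at most $1$ form a compact set, because $M_{ij}\succ0$. This set contains $Q_{ij}=E$ for every $t$. So the minima over $Q$, and over $(t,Q)$, are attained.

For the last claim, keep the same $f$ and $q_{ij}$. The sets $O_{ij}=\{q_{ij}<1\}$ are open and convex, and $O_{0j}\cap O_{1k}=\emptyset$. By separation, there is an affine $\ell_{jk}$ that is negative on $O_{0j}$ and nonnegative on $O_{1k}$. If either set is empty, a constant will do. On $O_{1k}$ we have $\min_j\ell_{jk}\ge0$, so $g=1$. On $O_{0j}$ we have $\ell_{jk}<0$ for every $k$, so $g=0$. Therefore $|g-i|\le q_{ij}$ everywhere, and $R_{ij}(g)\le\ip{M_{ij}}{Q_{ij}}=R_{ij}(f)$.

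\emph{Part (b).} Let $(t,Q)$ be optimal. Choose $n_{jk}\in[N]$ with $n_{jk}-1\le Nt_{jk}\le n_{jk}$, and put $t'_{jk}=n_{jk}/(N+1)$. Then
\[
t'_{jk}\ge\frac N{N+1}\,t_{jk}\qquad\text{and}\qquad1-t'_{jk}\ge\frac N{N+1}\,(1-t_{jk}).
\]
As $Q_{ij}\succeq0$, the matrices $(1+1/N)Q_{ij}$ are feasible for $t'$. This proves the upper bound. The lower bound follows from (a).

\emph{Part (c).} For $t\equiv1/2$, the constraints say that $q_{ij}\ge0$ and $m_0+m_1\ge2$. Hence $h_Q$ is well defined and $|h_Q-i|\le m_i/2\le q_{ij}/2$. This gives $R(h_Q)\le V(t)/2$.

Conversely, for any randomized $h$, the quadratics from Proposition \ref{prop:dual} satisfy $q_{0j}+q_{1k}\ge h+(1-h)=1$. Their doubles are feasible, so $V(t)\le2R(h)$. Thus $R(h_Q)=\bar R=V(t)/2$, and (a) gives $R(f_Q)\le V(t)=2\bar R$.
\end{proof}

\subsection{Proof for Corollary \ref{cor:fisher}}
\begin{proof}
The inequalities $\bar R\le R^*\le2\bar R$ follow from Theorem \ref{thm:faq}(c). By the same result, $\bar R$ is the minimum of $\max_{ij}\ip{M_{ij}}{Q_{ij}}$ over nonnegative quadratics with $q_{0j}+q_{1k}\ge1$ for all $j,k$. Put
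\[
\kappa_{ij}(y)=z(y)^TM_{ij}^{-1}z(y)=1+(y-\mu_{ij})^T\Sigma_{ij}^{-1}(y-\mu_{ij}).
\]
Completing the square shows that $\kappa_{0j}+\kappa_{1k}$ has minimum value $2+F_{jk}$, attained at some point $y_{jk}$.

Since $z(y)z(y)^T\preceq\kappa_{ij}(y)M_{ij}$, optimal quadratics satisfy $q_{ij}\le\bar R\,\kappa_{ij}$. Evaluating at $y_{jk}$ gives $1\le\bar R(2+F_{jk})$, so $B\le\bar R$. The quadratics $B\kappa_{ij}$ are feasible and have expectation $(d+1)B$, so $\bar R\le(d+1)B$.

Finally, fix $j,k$ and put
\[
\ell_0(y)=z(y_{jk})^TM_{0j}^{-1}z(y),\qquad \ell_1(y)=z(y_{jk})^TM_{1k}^{-1}z(y).
\]
Stationarity of $y_{jk}$ says that $\ell_0+\ell_1$ has gradient zero, so it is the constant $2+F_{jk}$. By the Cauchy--Schwarz inequality,
\[
\frac{B\ell_0^2}{\kappa_{0j}(y_{jk})}+\frac{B\ell_1^2}{\kappa_{1k}(y_{jk})}\ \ge\ B(2+F_{jk})\ \ge\ 1.
\]
The first term has expectation $B$ under $\mathcal P_{0j}$, and the second has expectation $B$ under $\mathcal P_{1k}$. Let $q_{0j}$ be the sum of the first terms over $k$, and $q_{1k}$ the sum of the second terms over $j$. These quadratics are feasible, so $\bar R\le pB$.
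\end{proof}

\subsection{Proof for Theorem \ref{thm:hard}}
\begin{proof}
Take an instance from Proposition \ref{prop:finitehard} on the domain $[n]$, $n\ge2$, with Rawls error rate $r^*$. Let $A_{ij}$ be the support of $\D_{ij}$. Fix a rational $\eta\in(0,1/2]$. We construct moments in polynomial time such that
\begin{equation}\label{eq:embed}
(1-\eta)\,r^*\ \le\ R^*\ \le\ (1-\eta)^{-2}r^*+\eta.
\end{equation}
The theorem follows by using Proposition \ref{prop:finitehard} with $\varepsilon/2$ and choosing $\eta$ small enough in terms of $\varepsilon$ and $\theta$.

Let $d=n-1$, and identify $[n]$ with the vertices of the simplex formed by the origin and the standard basis of $\R^d$. Let $\lambda_1(y),\dots,\lambda_n(y)$ be the barycentric coordinates. These are affine functions on $\R^d$ that sum to $1$, and $\lambda_l$ equals $1$ at vertex $l$ and $0$ at the other vertices. Put $W=(n/\eta)^2$ and $\zeta=\eta/W$. With $U$ uniform on the vertices, define
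\[
P_{ij}=(1-\zeta)\D_{ij}+\zeta U.
\]
Let $\mu_{ij}$ and $\Sigma_{ij}$ be the mean and covariance of $P_{ij}$. They are rational and of polynomial length. Each $\Sigma_{ij}$ is positive definite because $P_{ij}$ gives positive mass to every vertex.

Any deterministic classifier on $\R^d$ labels the vertices, and so has error at least $(1-\zeta)r^*$ under some $P_{ij}\in\mathcal P_{ij}$. Since $\zeta\le\eta$, this proves the lower bound in \eqref{eq:embed}.

For the upper bound, let $f$ be a Rawls classifier on $[n]$. Define $q_{ij}=\sum_lw_{ijl}\lambda_l^2$, where
\[
w_{ijl}=\begin{cases}
W,&l\notin A_{ij},\\
(1-\eta)^{-2},&l\in A_{ij}\text{ and }f(l)\ne i,\\
0,&l\in A_{ij}\text{ and }f(l)=i.
\end{cases}
\]
We verify \eqref{eq:cover}. Suppose that $q_{0j}(y)<1$ and $q_{1k}(y)<1$. Then $|\lambda_l(y)|<\eta/n$ for every $l\notin A_{0j}\cap A_{1k}$. Since the coordinates sum to $1$, this intersection is nonempty. By the condition on the supports it is a single vertex $l^*$, and $\lambda_{l^*}(y)>1-\eta$. If $f(l^*)=1$, then $q_{0j}(y)>1$. If $f(l^*)=0$, then $q_{1k}(y)>1$. Both are contradictions.

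Thus $Q$ is feasible for some $t$. All weights are at most $W$, so
\[
\ip{M_{ij}}{Q_{ij}}=\E_{P_{ij}}q_{ij}\le(1-\eta)^{-2}r_{ij}(f)+\zeta W\le(1-\eta)^{-2}r^*+\eta.
\]
Theorem \ref{thm:faq}(a) now gives the upper bound in \eqref{eq:embed}.
\end{proof}

\end{document}
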